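# Local power of the Azadkia–Chatterjee conditional independence test in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Drton and Han proved that the conditional randomization test based on the Azadkia–Chatterjee coefficient has trivial power at the rate $n^{-1/2}$. Their theorem fixes the dimension, treats one parametric family at a time, and requires the response to be independent of the conditioning variable. We lift these restrictions and locate the point at which the conclusion fails. For well-conditioned log-concave covariates of total dimension $d$, the power is trivial uniformly over Hellinger balls of radius $O(n^{-1/2})$ whenever $dn^{-4/d}\to0$, and this condition is sharp. For standard Gaussian covariates and $d=o(\log n)$, we give a necessary and sufficient condition for trivial power, for every split of $d$ into tested and conditioning coordinates. As the dimension increases, the largest Pitman efficiency of the test can pass from $0$ to $1$, return to $0$, and pass to $1$ again.

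**Keywords:** conditional randomization test, nearest neighbor graph, Pitman efficiency, growing dimension, log-concave distribution.

## 1 Introduction

Let $X\in\mathbb R^p$, $Y\in\mathbb R$ and $Z\in\mathbb R^q$ be random, with $p,q\ge1$ and $d=p+q$. From $n$ independent observations, we wish to test
$$H_0:\ Y\perp\!\!\!\perp Z\mid X.$$
Azadkia and Chatterjee (2021) used ranks and nearest neighbors to construct a consistent, tuning-free coefficient $\xi_n$ of conditional dependence. When the law of $Y$ given $X$ is known, the conditional randomization test (CRT) of Candès et al. (2018) turns $\xi_n$ into a valid test.

Shi, Drton and Han (2024, Theorem 4.1) showed that this test has trivial limiting power along quadratic mean differentiable (QMD) families at the rate $n^{-1/2}$. They assume that $d$ is fixed, that $X$ and $Y$ are independent, and that the score has more than four moments. They conjecture that the independence assumption can be dropped.

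Later work on these coefficients also keeps $d$ fixed. Gao, Han and Li (2026) prove asymptotic normality of $\xi_n$ under general dependence. For unconditional independence of two scalars, Auddy, Deb and Nandy (2024) find the detection threshold of Chatterjee's coefficient, and Lin and Han (2023) improve it by using more neighbors. The closest power analysis in growing dimension that we know is that of Chen (2026), for a two-sample test on Gaussian data with $d$ proportional to $\log n$. There, sensitivity to scale alternatives is tied to hubs, that is, points of large in-degree (Newman, Rinott and Tversky, 1983; Radovanović, Nanopoulos and Ivanović, 2010).

This paper makes three contributions.

(a) For $d=o(\log n)$, we compute the largest and smallest power over a Hellinger ball of radius $O(n^{-1/2})$. Both are governed by a single number $e_n$, the Pitman efficiency in the most favorable direction. In fixed dimension, this confirms the conjecture for all QMD families.

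(b) For well-conditioned log-concave covariates, with $Y$ allowed to depend on $X$, we prove that $e_n\to0$ if $dn^{-4/d}\to0$. This covers $d\le4\log n/\log\log n$. For fixed $p$ and an independent continuous response, the conclusion fails for every such covariate law when $dn^{-4/d}$ has a finite positive limit.

(c) For standard Gaussian covariates, we determine exactly when $e_n\to0$. The presence of hubs is not the criterion, because $\xi_n$ is a difference over two graphs whose hubs may cancel.

For (a), we follow Deb, Ghosal and Sen (2020) and Shi, Drton and Han (2024) in conditioning on the covariates and using a dependency graph. The principle that conditional mean degrees govern the efficiency of a graph-based test is due to Bhattacharya (2019). For (b), we write the density of a nearest neighbor as an average of explicit ratios and bound their moments. The scale $n^{-2/d}\approx d^{-1/2}$ has an analogue in the step size of Chewi et al. (2021) for sampling from the same class of densities. For (c), we differentiate the same representation with respect to the dimension.

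Section 2 describes the test and the alternatives. Sections 3–5 state the results, and Section 6 discusses their limits. Theorem 4.1 is proved in Section 7, and the other results in the appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathcal B(w,r)$ for a ball, and $\operatorname{Lip}(g)$ for a Lipschitz constant. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. For the covariate law $\mu$, $\|\cdot\|_r$ is the norm of $L^r(\mu)$, and $\|\cdot\|=\|\cdot\|_2$. Dimensions and distributions may depend on $n$. The positive constants $c,C$ do not, and inequalities are asserted for large $n$. Finally, $a_n\sim b_n$ means $a_n/b_n\to1$.

## 2 The test and its local alternatives

### 2.1 The coefficient and the CRT

Let $W=(X,Z)$ have an absolutely continuous law $\mu$. Let $Y$ have law $\nu$ and distribution function $F_Y$. Write $M(i)$ and $N(i)$ for the indices of the nearest neighbors of $W_i$ and $X_i$, and put $R_i=\#\{j:Y_j\le Y_i\}$. The coefficient is
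$$\xi_n=\frac{\sum_i\{R_i\wedge R_{M(i)}-R_i\wedge R_{N(i)}\}}{\sum_i\{R_i-R_i\wedge R_{N(i)}\}},$$
with $\xi_n=0$ if the denominator vanishes.

Let $Q$ be the conditional law of $Y$ given $X$. For $b=1,\dots,B$, redraw every $Y_i$ independently from $Q(\cdot\mid X_i)$, and call the resulting coefficient $\xi_n^{(b)}$. The test is
$$\mathsf T_\alpha=\mathbb 1\Big\{1+\sum_{b=1}^B\mathbb 1(\xi_n^{(b)}\ge\xi_n)\le\alpha(1+B)\Big\}.$$
Throughout, $\alpha\in(0,1)$ is fixed and $B\to\infty$.

### 2.2 Local alternatives

The null law is $P_0(dw,dy)=\mu(dw)Q(dy\mid x)$. With $\mathrm{HL}^2(P,P_0)=\int(\sqrt{dP}-\sqrt{dP_0})^2$, define
$$\mathcal A_n(\Delta)=\{P:\ P_W=\mu,\ \ P_{Y\mid X}=Q,\ \ 4n\,\mathrm{HL}^2(P,P_0)\le\Delta^2\}.$$
Every member other than $P_0$ violates $H_0$. We also write $P$ for the joint law of the sample and the simulations.

**Definition 2.1.** The test is *locally powerless* if, for every $\Delta>0$,
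$$\sup_{P\in\mathcal A_n(\Delta)}|P(\mathsf T_\alpha=1)-\alpha|\to0.$$

## 3 A formula for the local power

Put $G_t(x)=Q([t,\infty)\mid x)$. Let $D_i=\#\{j:M(j)=i\}$ and $D_i^X=\#\{j:N(j)=i\}$ be the in-degrees, and set
$$\delta_n=\int \mathrm E\big\{|G_t(X_{M(1)})-G_t(X_1)|+|G_t(X_{N(1)})-G_t(X_1)|\big\}\,d\nu(t).$$

**Assumption 3.1.**

1. $d=o(\log n)$.
2. $\gamma_n=\int\mathrm E[G_t(X)\{1-G_t(X)\}]\,d\nu(t)$ is bounded away from zero.
3. $\delta_n^2\,\mathrm E(D_1^X)^2\to0$.
4. $\mathrm P\{N(1)=M(1)\text{ or }N(M(1))=1\}\to0$.

Conditions 3 and 4 will be verified in each application. Let $\mathcal F_n=\sigma(W_1,\dots,W_n)$, and define
$$S_n=n^{-1/2}\sum_i\{F_Y(Y_i\wedge Y_{M(i)})-F_Y(Y_i\wedge Y_{N(i)})\},\qquad \sigma_n^2=\mathrm E_0\operatorname{Var}_0(S_n\mid\mathcal F_n),$$
$$\Gamma_t(w)=\mathrm E\Big\{G_t(X_{M(1)})+\sum_{j:M(j)=1}G_t(X_j)\,\Big|\,W_1=w\Big\},$$
$$\psi_n(w,y)=\int\{\mathbb 1(y\ge t)-G_t(x)\}\big[\Gamma_t(w)-\mathrm E\{\Gamma_t(W)\mid X=x\}\big]d\nu(t),\qquad e_n=\frac{\mathrm E_0\psi_n^2}{\sigma_n^2}.$$

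**Theorem 3.1 (Local power).** Under Assumption 3.1, $\liminf\sigma_n>0$. For every $\Delta>0$ and every sequence $P\in\mathcal A_n(\Delta)$,
$$P(\mathsf T_\alpha=1\mid\mathcal F_n)=\Phi\big(\sqrt n\,\mathrm E_P\psi_n/\sigma_n-z_\alpha\big)+o_{\mathrm P}(1).\tag{3.1}$$
The supremum and infimum of the power over $\mathcal A_n(\Delta)$ are $\Phi(\pm\Delta\sqrt{e_n}-z_\alpha)+o(1)$. In particular, the test is locally powerless if and only if $e_n\to0$.

**Remark 3.1.** If $\liminf e_n>0$, the supremum is approached by alternatives with score proportional to $\psi_n$. Against these, the Neyman–Pearson test has limiting power $\Phi(\Delta-z_\alpha)$. Thus $e_n\to1$ means full efficiency in that direction.

To evaluate $e_n$, put
$$h(w)=\mathrm E(D_1\mid W_1=w),\quad \bar h(x)=\mathrm E\{h(W)\mid X=x\},\quad h^X(x)=\mathrm E(D_1^X\mid X_1=x).$$
By exchangeability, $h$ is the density of $W_{M(1)}$ with respect to $\mu$. We speak of the *independent case* when, under $P_0$, $Y$ is continuous and independent of $W$. This is the null setting of Shi, Drton and Han, and in it $\gamma_n=1/6$ and $\delta_n=0$.

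**Proposition 3.1.** Under Assumption 3.1,
$$\mathrm E_0\psi_n^2\le8\delta_n+4\|h-1\|+\|h-1\|^2.\tag{3.2}$$
In the independent case,
$$e_n=\frac{\|h-\bar h\|^2}{\|h-h^X\|^2+c_n},\tag{3.3}$$
where
$$c_n=1+\mathrm E\operatorname{Var}(D_1-D_1^X\mid W_1)+\tfrac12\mathrm P\{M(M(1))=1\}+\tfrac12\mathrm P\{N(N(1))=1\}+o(1).$$

**Corollary 3.1 (Fixed dimension).** Suppose that $P_0$ does not depend on $n$ and that $Y$ is not almost surely a function of $X$. Then the test is locally powerless. Moreover, let $\{P_\vartheta\}$ be any family that is QMD at $\vartheta=0$ and whose members all have $Q$ as the law of $Y$ given $X$. Then the power at $\vartheta=\Delta_0/\sqrt n$ tends to $\alpha$ for every $\Delta_0\in\mathbb R$.

This corollary contains Theorem 4.1(i) of Shi, Drton and Han (2024).

## 4 Power analysis: Log-concave case

**Assumption 4.1.** We have $d\to\infty$ and $d=o(\log n)$. For a fixed $\kappa\ge1$:

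1. $\mu$ has density $f=e^{-U}$, where $U\in C^2(\mathbb R^d)$ and $I\preceq\nabla^2U\preceq\kappa I$;
2. $\sup_t\operatorname{Lip}(G_t)\le\kappa$ and $\liminf\gamma_n>0$.

**Example 4.1.** Conditions 1 and 2 hold if $W$ is Gaussian with covariance eigenvalues in $[1/\kappa,1]$ and $Y=\langle\beta,X\rangle+\varepsilon$, where $|\beta|\le1$ and $\varepsilon$ is an independent standard normal variable. Condition 2 always holds in the independent case.

**Theorem 4.1 (Dimension threshold).** Let Assumption 4.1 hold.

(i) If $dn^{-4/d}\to0$, the test is locally powerless.

(ii) If $dn^{-4/d}$ has a limit in $(0,\infty)$ and $p$ is fixed, then in the independent case $\liminf e_n>0$. Hence, for every $\Delta>0$,
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal A_n(\Delta)}P(\mathsf T_\alpha=1)>\alpha,$$
and the left side tends to $1$ as $\Delta\to\infty$.

**Remark 4.1.** If $d\le4\log n/\log\log n$, then $dn^{-4/d}\le4/\log\log n\to0$. If $d\ge(4+\epsilon)\log n/\log\log n$ for a fixed $\epsilon>0$, then $dn^{-4/d}\to\infty$. Part (i) allows any split of $d$ into $p$ and $q$.

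## 5 Power analysis: Gaussian case

Beyond the threshold of Theorem 4.1, the split matters. Put
$$\eta=n^{-2/d},\qquad\lambda=\log(1/\eta),\qquad\tau^2=d\eta^2/2,\qquad u=q\eta^2/2.$$
For a fixed law on $\mathbb R^p$ with a continuous density, $\mathrm P\{N(N(1))=1\}\to\mathfrak q_p$ and $\operatorname{Var}(D_1^X)\to\mathfrak o_p$, where the limits depend only on $p$ (Devroye, 1988; Henze, 1987). Explicit expressions are given in Theorem 3.1 of Shi, Drton and Han (2024).

**Theorem 5.1.** Consider the independent case with $W\sim N(0,I_d)$, $d\to\infty$ and $d=o(\log n)$.

(i) The test is locally powerless if and only if
$$u\to0\qquad\text{and}\qquad\min\{ue^{\tau^2},\,1/(u\lambda^2)\}\to0.$$

(ii) The numbers $c_n$ in (3.3) are bounded away from $0$ and $\infty$. If $\tau\to\infty$, then
$$e_n\sim\frac{1-e^{-u}}{1-e^{-u}+e^{-u}(1-e^{-u\lambda})^2+c_ne^{-\tau^2}}.$$

(iii) If $p$ is fixed and $\tau\to\tau_0\in(0,\infty)$, then
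$$e_n\to\frac{e^{\tau_0^2}-1}{e^{\tau_0^2}+1+\mathfrak o_p+\mathfrak q_p/2}.$$

**Example 5.1 (Many tested coordinates).** If $\liminf q/d>0$, then $e_n\to0$ exactly when $\tau\to0$, and $e_n\to1$ when $\tau\to\infty$.

**Example 5.2 (Fixed $q$).** Here $e_n\to0$ exactly when $\tau^2e^{\tau^2}/d\to0$, and $e_n\to1$ when this ratio diverges. The proofs give $\operatorname{Var}(D_1)\sim e^{\tau^2}$ for $\tau^2=O(\log d)$. So the test stays locally powerless after hubs appear, until the in-degree variance reaches the order $d/\log d$.

**Example 5.3 (Three transitions).** Let $q=\lceil\sqrt d\,\rceil$. In order of increasing $\eta$, the limits are as follows.

| Regime | Limit of $e_n$ |
|---|---|
| $ue^{\tau^2}\to0$ | $0$ |
| $ue^{\tau^2}\to\infty$ and $u\lambda^2\to0$ | $1$ |
| $u\lambda^2\to\infty$ and $u\to0$ | $0$ |
| $u\to\infty$ | $1$ |

In the third regime, $\|\bar h-h^X\|^2$ dominates the denominator of (3.3). The hubs of the two graphs then differ mainly through a function of $X$, which adds variance but no signal.

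## 6 Conclusion

The inefficiency found by Shi, Drton and Han is uniform over local alternatives and survives dependence between $X$ and $Y$. For well-conditioned log-concave covariates it persists up to dimension $4\log n/\log\log n$, and the constant $4$ cannot be increased. Above this point the test can be fully efficient in particular directions, which does not make it efficient against a prescribed alternative.

We do not treat $d$ of order $\log n$ or larger. We identify the limit of $c_n$ only in the setting of Theorem 5.1(iii). The complete classification is proved for standard Gaussian covariates in the independent case.

## 7 Proof of Theorem 4.1

Assumption 4.1 is in force, and $\eta,\tau$ are as in Section 5, so $\eta\to0$. Translate $\mu$ so that $\nabla U(0)=0$. Then
$$|\nabla U(w)|\le\kappa|w|,\qquad(2\pi)^{-d/2}e^{-\kappa|w|^2/2}\le f(w)\le(\kappa/2\pi)^{d/2}.\tag{7.1}$$
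Integration by parts and $\langle w,\nabla U(w)\rangle\ge|w|^2$ give $\mathrm E|W|^2\le\mathrm E\langle W,\nabla U(W)\rangle=d$, and $\mathrm Ee^{x|W|^2}\le(1-2x)^{-d/2}$ for $0\le x<1/2$.

We use the Bakry–Émery criterion: if Ricci curvature plus the Hessian of the potential is at least $K>0$, the Poincaré and logarithmic Sobolev inequalities hold with constant $1/K$ (Bakry, Gentil and Ledoux, 2014). Under $\mu$ it yields
$$\operatorname{Var}g\le\mathrm E|\nabla g|^2,\qquad\mathrm Ee^{g-\mathrm Eg}\le e^{\operatorname{Lip}(g)^2/2},\qquad\mathrm Ee^{g-\mathrm Eg}\le\mathrm Ee^{|\nabla g|^2}.\tag{7.2}$$
The last inequality is from Bobkov and Götze (1999, Section 2).

The law of $X$ satisfies the same Hessian bounds as $\mu$. The lower bound follows from Prékopa's theorem, and the upper bound from the expression $\mathrm E(\nabla_x^2U\mid X)-\operatorname{Cov}(\nabla_xU\mid X)$ for the Hessian of its potential. Results below about a single graph therefore apply to the $X$-graph when $p\to\infty$. Passing to subsequences, we may always assume that either $p\to\infty$ or $p$ is constant.

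### 7.1 A point and its nearest neighbor

The space $\mathbb R^d$ is covered by at most $5^d$ cones within which all angles are below $\pi/3$. By the argument of Stone (1977), in either graph a point is among the two nearest neighbors of at most
$$\mathfrak C=2\cdot5^d=n^{o(1)}\tag{7.3}$$
other points. This holds for every absolutely continuous law, and for the $X$-graph $d$ can be replaced by $p$.

Write $W=W_1$, $V=W_{M(1)}$, $R=|V-W|$ and $m(w,r)=\mu\{\mathcal B(w,r)\}$. The variable $m(W,R)$ is independent of $W$ and has density $\varphi_n(m)=(n-1)(1-m)^{n-2}$.

Let $\omega$ be the uniform law on the unit sphere. For a function $g$, let $g_r(w)=\int g(w+r\theta)\,\omega(d\theta)$. Define
$$\pi_{w,r}(d\theta)=\frac{f(w+r\theta)}{f_r(w)}\,\omega(d\theta),\qquad b(w,r)=\int\theta\,\pi_{w,r}(d\theta),\qquad\Lambda(w,r)=\log\frac{f(w)}{f_r(w)}.$$
Given $(W,R)$, the direction $(V-W)/R$ has law $\pi_{W,R}$. Also $\nabla_wm=b\,\partial_rm$.

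For fixed $v$ and $\theta$, the function $r\mapsto m(v-r\theta,r)$ has derivative $(1-\langle\theta,b\rangle)\partial_rm>0$. The pair $(W,V)$ has density $\varphi_n\{m(w,|v-w|)\}f(w)f(v)$. Use polar coordinates $w=v-r\theta$, and then change variables from $r$ to $m$. For $g\ge0$ this gives
$$\mathrm Eg(W,V)=\iiint g(w,v)\,L\,\varphi_n(m)\,dm\,\omega(d\theta)\,\mu(dv),\qquad L=\frac{e^{\Lambda(w,r)}}{1-\langle\theta,b(w,r)\rangle}.\tag{7.4}$$
Here $r$ solves $m(v-r\theta,r)=m$, and the integrand is zero if there is no solution. In particular, $h(v)=\iint L\,\varphi_n\,dm\,d\omega$.

Call $(w,r)$ *regular* if $|w|\le6\sqrt d$ and $m(w,r)\le d^2/n$. Let $\mathcal G$ be the event that $(W,R)$ is regular. By (7.2),
$$\mathrm P(\mathcal G^c)\le e^{-25d/2}+e^{-d^2/2}=o(\mathfrak C^{-3}).\tag{7.5}$$

**Lemma 7.1.** There is $r_*=C\sqrt{d\eta}$ such that the following hold.

(i) Regular pairs satisfy $r\le r_*$, and $\mathrm P(R^2\ge cd\eta)\to1$.

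(ii) Uniformly over $|w|\le6\sqrt d$ and $r\le r_*$,
$$r\,\partial_r\log m=d\{1+O(\sqrt\eta)\},\qquad b=-\frac rd\{1+O(\sqrt\eta)\}\{\nabla U(w)+\mathbf e\},$$
where the $O$-terms are scalars and $|\mathbf e|\le\kappa r$. In particular, $|b|\le Cr/\sqrt d$. Under $\pi_{w,r}$, $\operatorname{Var}g(w+r\theta)\le2r^2\operatorname{Lip}(g)^2/d$.

(iii) For all $w$ and $r$,
$$\Big|\int g(w+r\theta)\,\pi_{w,r}(d\theta)-g_r(w)\Big|\le C\operatorname{Lip}(g)\,r^2(|w|+r)/d.$$

(iv) For $0<m\le d^2/n$, there is a $C\sqrt\eta$-Lipschitz function $\rho_m:\mathbb R^d\to(0,r_*]$ with $m(w,\rho_m(w))=m$ whenever $|w|\le6\sqrt d$.

*Proof.* By (7.1), $m(w,r)\le(Cr^2/d)^{d/2}$ always, and $m(w,r)\ge(cr^2/d)^{d/2}$ if $|w|\le6\sqrt d$ and $r\le\sqrt d$. Since $m(W,R)\ge1/(dn)$ with probability tending to one, (i) follows.

The divergence theorem gives
$$r\,\partial_rm=\int_{\mathcal B(w,r)}\{d-\langle y-w,\nabla U(y)\rangle\}\,\mu(dy),\qquad b\,\partial_rm=-\int_{\mathcal B(w,r)}\nabla U\,d\mu.$$
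These identities prove the expansions in (ii).

Suppose that $\kappa r(|w|+r)\le d/4$, as holds in (ii). For $s\in[0,1]$, the Hessian of $\theta\mapsto sU(w+r\theta)$ on the sphere is at least $-d/4$, and the Ricci curvature is $d-2$. So the law proportional to $f(w+r\theta)^s\omega(d\theta)$ has Poincaré constant at most $2/d$. This completes (ii).

The $s$-derivative of the mean of $g(w+r\theta)$ under that law is $-\operatorname{Cov}(g,U)$. Its absolute value is at most $(2/d)\cdot r\operatorname{Lip}(g)\cdot\kappa r(|w|+r)$, which gives (iii). If $\kappa r(|w|+r)>d/4$, the trivial bound $2r\operatorname{Lip}(g)$ suffices.

For (iv), implicit differentiation gives $\nabla\rho_m=-b$ on $\mathcal B(0,6\sqrt d)$. Extend $\rho_m$ by projection onto this ball. ∎

### 7.2 Moments of the in-degree

**Lemma 7.2.** For deterministic $r\le r_*$, we have $\mathrm Ee^{4\Lambda(W,r)}\le e^{C\tau^2}$.

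*Proof.* **Step I.** Let $a>0$ be sufficiently small. If $|\nabla g(w)|\le a(|w|+\sqrt d)$ everywhere, the last inequality in (7.2) gives
$$\mathrm Ee^{g-\mathrm Eg}\le e^{Ca^2d}.\tag{7.6}$$
We claim that (7.6) also holds for $g=\operatorname{div}F$, whenever $F$ is a $C^1$ field with symmetric Jacobian of operator norm at most $a$ and $|F(0)|\le a\sqrt d$.

Put $g^*=2\langle\nabla U,F\rangle+2\kappa|F|^2$. The change of variables $w\mapsto w+2F(w)$, together with $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, gives
$$1=\mathrm E\big\{e^{U(W)-U(W+2F)}\det(I+2\nabla F)\big\}\ge\mathrm Ee^{2\operatorname{div}F-g^*-4a^2d}.$$
Now $|\nabla g^*|\le Ca(|w|+\sqrt d)$, so $g^*$ satisfies (7.6). Integration by parts gives $\mathrm Eg^*=2\mathrm E\operatorname{div}F+O(a^2d)$. The claim follows from
$$(\mathrm Ee^{\operatorname{div}F})^2\le\mathrm Ee^{2\operatorname{div}F-g^*}\,\mathrm Ee^{g^*}.$$

**Step II.** For $g\in C^2$, the divergence theorem yields
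$$g_r-g=\operatorname{div}F,\qquad F(w)=\int_0^r\frac sd\,\{\text{average of }\nabla g\text{ over }\mathcal B(w,s)\}\,ds.\tag{7.7}$$
Write $\Lambda=(U_r-U)-(U_r+\log f_r)$. By (7.7), the first bracket is a divergence as in Step I, with $a=C\eta$. The second has gradient $\int\nabla U(w+r\theta)\,(\omega-\pi_{w,r})(d\theta)$, whose norm is at most $C\eta(|w|+\sqrt d)$ by Lemma 7.1(iii).

Step I and Cauchy–Schwarz now give $\mathrm Ee^{x(\Lambda-\mathrm E\Lambda)}\le e^{C\tau^2}$ for $|x|\le4$. Since $\mathrm Ee^{-\Lambda}=\int f_r=1$, the choice $x=-1$ shows that $\mathrm E\Lambda\le C\tau^2$. The choice $x=4$ finishes the proof. ∎

**Lemma 7.3.** We have $\|h\|_3\le\{1+o(1)\}e^{C(\tau+\tau^2)}$.

*Proof.* For $|w|\le6\sqrt d$ and $r\le r_*$,
$$|\partial_r\Lambda|=\Big|\int\langle\nabla U(w+r\theta),\theta\rangle\,\pi_{w,r}(d\theta)\Big|\le|\nabla U(w)|\,|b|+\kappa r\le Cr_*.$$
Condition on $m(W,R)=m\le d^2/n$, and put $r_m=\mathrm E\rho_m(W)$. On $\mathcal G$,
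$$\Lambda(W,R)\le\Lambda(W,r_m)+Cr_*|\rho_m(W)-r_m|.$$
The last term is $C\tau$-Lipschitz in $W$ and, by (7.2), has mean at most $C\tau$. Lemma 7.2, (7.2), Cauchy–Schwarz and $|b|=o(1)$ give
$$\mathrm E(L^2;\mathcal G)\le\{1+o(1)\}e^{C(\tau+\tau^2)}.$$

Let $h_0$ be the $\mu$-density of $\mathrm P(V\in\cdot\,,\mathcal G)$. Jensen's inequality in (7.4) gives $\|h_0\|_3^3\le\mathrm E(L^2;\mathcal G)$. Finally, $\|h-h_0\|_3^3\le\mathfrak C^2\mathrm P(\mathcal G^c)\to0$. ∎

The next proof uses the small volume of a lens in high dimension, a standard device for nearest neighbor counts; compare Schilling (1986).

**Lemma 7.4.** We have $\operatorname{Var}(D_1)=\|h\|^2+o(1)$. Consequently $\mathrm E\operatorname{Var}(D_1\mid W_1)\to1$, and $\mathrm E\operatorname{Var}(D_1^X\mid W_1)=O(1)$.

*Proof.* Suppose that $(w,r)$ is regular and $|w'-w|\ge r$. The lens $\mathcal B(w,r)\cap\mathcal B(w',r)$ lies in a ball of radius $\sqrt3r/2$. On $\mathcal B(w,r)$, the density varies by a factor of at most $e^{Cr\sqrt d}=e^{o(d)}$. Hence
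$$\mu\{\mathcal B(w,r)\cap\mathcal B(w',r)\}\le e^{-cd}/n.\tag{7.8}$$

Since $\mathrm ED_1=1$, we have $\operatorname{Var}(D_1)=\mathrm ED_1(D_1-1)$. Put $r_j=|w_j-v|$, $\mathcal B_j=\mathcal B(w_j,r_j)$ and $m_j=\mu(\mathcal B_j)$. Then $\mathrm ED_1(D_1-1)$ and $\|h\|^2$ are the integrals over $(v,w_1,w_2)$, against $\mu^{\otimes3}$, of
$$(n-1)(n-2)\{1-\mu(\mathcal B_1\cup\mathcal B_2)\}^{n-3}\,\mathbb 1(|w_1-w_2|>r_1\vee r_2)\quad\text{and}\quad\varphi_n(m_1)\varphi_n(m_2).$$
Restricting both pairs $(w_j,r_j)$ to be regular changes each integral by at most $2\mathfrak C\,\mathrm P(\mathcal G^c)\to0$.

Where the indicator equals one, (7.8) shows that the ratio of the integrands is $1+O(e^{-cd})$. This error is negligible because $\|h\|^2=e^{o(d)}$ by Lemma 7.3. Where the indicator vanishes and, say, $r_1\ge r_2$, the point $w_2$ lies in $\mathcal B_1\cap\mathcal B(v,r_1)$. By (7.8) and $\varphi_n\le n$, this region contributes $O(e^{-cd})$.

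This proves the claims for $D_1$. The claim for $D_1^X$ follows from them if $p\to\infty$, and from (7.3) if $p$ is constant. ∎

### 7.3 Verification of Assumption 3.1

**Lemma 7.5.** Condition 4 of Assumption 3.1 holds. If $\tau\to0$, so does condition 3.

*Proof.* **Condition 4.** Let $R'$ be the distance from $W$ to its second nearest neighbor. The pair $(W,R')$ is regular with probability tending to one, and $m(W,R)/m(W,R')$ is uniform on $(0,1)$. By Lemma 7.1(ii),
$$R'^2-R^2\le2R'^2\log(R'/R)=O_{\mathrm P}(r_*^2/d)=o_{\mathrm P}(1).$$

The set of indices adjacent to $1$ in the $X$-graph is determined by $X_1,\dots,X_n$ and has expected size at most $2$. For such an index $j$, condition on everything except the last coordinate of $Z_j$. That coordinate has conditional density at most $\sqrt{\kappa/2\pi}$.

The event $\{M(1)=j,\ R'^2-R^2\le\epsilon\}$ confines $|W_j-W_1|^2$ to a given interval of length $\epsilon$. Its conditional probability is therefore at most $C\sqrt\epsilon$. Sum over $j$, let $n\to\infty$, and then let $\epsilon\to0$.

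**Condition 3.** Let $g:\mathbb R^d\to[0,1]$ be $\kappa$-Lipschitz. By mollification, we may take it to be smooth. On $\mathcal G$, parts (ii) and (iii) of Lemma 7.1 give
$$\mathrm E\{|g(V)-g_R(W)|\mid W,R\}\le C(\sqrt\eta+\tau).$$
Given $m(W,R)=m$, replacing $R=\rho_m(W)$ by $r_m$ costs at most $C\sqrt\eta$ in expectation. For deterministic $r\le r_*$, the field in (7.7) satisfies $|F|\le C\eta$. Integration by parts then gives
$$\|g_r-g\|^2=\mathrm E\{(g_r-g)\langle F,\nabla U\rangle-\langle\nabla(g_r-g),F\rangle\}\le C\eta\sqrt d\to0.$$
Thus $\mathrm E|g(V)-g(W)|\to0$, uniformly in $g$.

Since $pn^{-4/p}\le dn^{-4/d}$, the same holds for the $X$-graph if $p\to\infty$. If $p$ is constant, the centered laws of $X$ are tight, and so $X_{N(1)}-X_1\to0$ in probability. Hence $\delta_n\to0$. Finally, $\mathrm E(D_1^X)^2$ is bounded, by Lemmas 7.3 and 7.4 or by (7.3). ∎

### 7.4 Completion of the proof

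*Proof of Theorem 4.1(i).* Assumption 3.1 holds by Lemma 7.5. Lemma 7.3 gives $\|h-1\|^2\le\|h\|_3^2-1\to0$. Now apply (3.2) and Theorem 3.1. ∎

*Proof of Theorem 4.1(ii).* Assumption 3.1 holds by Lemma 7.5, since $\delta_n=0$. The denominator of (3.3) is bounded by Lemmas 7.3 and 7.4. It remains to prove that $\|h-\bar h\|\ge c$.

**Step I.** The variable $\langle W,\nabla U(W)\rangle$ has mean $d$ and, by (7.2), variance $O(d)$. On $\mathcal G$, Lemma 7.1 therefore gives
$$\mathrm E(|V|^2-|W|^2\mid W,R)=R^2+2R\langle W,b\rangle=-R^2\{1+o_{\mathrm P}(1)\},\tag{7.9}$$
where the factor in braces is bounded.

Let $\chi(w)=(d+|w|^2)^{1/2}$. This function is $1$-Lipschitz, and
$$\chi(V)-\chi(W)\le\frac{|V|^2-|W|^2}{2\chi(W)}.$$
On $\mathcal G$ we have $\sqrt d\le\chi(W)\le7\sqrt d$. Also $\mathrm E(R;\mathcal G^c)\to0$, by (7.5) and $\mathrm ER^2\le4d$. Hence (7.9) and Lemma 7.1(i) imply
$$\mathrm E\chi(V)-\mathrm E\chi(W)\le-c\tau.$$

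**Step II.** Let $\bar\chi(x)=\mathrm E\{\chi(W)\mid X=x\}$. Its gradient is $\mathrm E(\nabla_x\chi\mid X)-\operatorname{Cov}(\chi,\nabla_xU\mid X)$. The conditional Poincaré inequality shows that $\operatorname{Lip}(\bar\chi)\le1+\kappa$ and $\|\chi-\bar\chi\|\le1$.

Given a regular $(W,R)$, the vector $X_{M(1)}-X_1$ has mean of norm at most $C\eta(|\nabla_xU(W)|+r_*)$, and total variance at most $Cp\eta$. Since $\mathrm E|\nabla_xU|^2=\mathrm E\operatorname{tr}\nabla_x^2U\le\kappa p$ and $\eta r_*\to0$, we get $\mathrm E|X_{M(1)}-X_1|\to0$. Therefore
$$\int(h-\bar h)(\chi-\bar\chi)\,d\mu=\mathrm E\{\chi(V)-\bar\chi(X_{M(1)})\}\le-c\tau+o(1).$$
Cauchy–Schwarz gives $\|h-\bar h\|\ge c$. The statements on power follow from Theorem 3.1. ∎

## Appendix A: Remaining proofs

### A.1 Proofs for Section 3

*Proof of Theorem 3.1.* Fix a sequence $P\in\mathcal A_n(\Delta)$. Let $\varepsilon(w)$ be the total variation distance between $P(\cdot\mid W=w)$ and $Q(\cdot\mid x)$. Put $K_t(w)=P(Y\ge t\mid W=w)-G_t(x)$. Then
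$$|K_t|\le\varepsilon,\qquad\|\varepsilon\|\le\mathrm{HL}(P,P_0)\le\Delta/\sqrt n,\qquad\mathrm E\{K_t(W)\mid X\}=0.$$
By (7.3), both $\mathrm Eg(W_{M(1)})$ and $\mathrm Eg(W_{N(1)})$ are at most $\mathfrak C\,\mathrm Eg(W)$ for $g\ge0$.

We use the Efron–Stein inequality in the form $\operatorname{Var}T\le\sum_l\mathrm E(T-T_l)^2$, where $T_l$ does not depend on observation $l$.

**Step I: the variance is nondegenerate.** Let $A_{ij}$ and $A^X_{ij}$ count the directed edges between $i$ and $j$ in the two graphs. Under $P_0$ and given $\mathcal F_n$, the second-order part of the Hoeffding decomposition of $S_n$ is
$$n^{-1/2}\sum_{i<j}(A_{ij}-A^X_{ij})\int\{\mathbb 1(Y_i\ge t)-G_t(X_i)\}\{\mathbb 1(Y_j\ge t)-G_t(X_j)\}\,d\nu(t).\tag{A.1}$$
The integrals are orthogonal. Their variances are $\mathcal V(X_i,X_j)\in[0,1]$, where
$$\mathcal V(x,x')=\iint C_xC_{x'}\,d\nu\,d\nu,\qquad C_x(s,t)=G_{s\vee t}(x)\{1-G_{s\wedge t}(x)\}.$$
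Keep only the pairs with $A_{ij}^X=0$. Condition 4 and $\delta_n\to0$ give
$$\sigma_n^2\ge\mathrm E\mathcal V(X_1,X_{M(1)})-o(1)=\mathrm E\mathcal V(X,X)-o(1).$$

Let $2a(x)=\int G_t(x)\{1-G_t(x)\}\,d\nu(t)$. The set $\{t:a\le G_t(x)\le1-a\}$ has $\nu$-measure at least $a$, and $C_x\ge a^2$ on its square. So $\mathcal V(x,x)\ge a(x)^6$. By Jensen's inequality, $\sigma_n^2\ge(\gamma_n/2)^6-o(1)$.

**Step II: removing the ranks and the denominator.** Put
$$A(t)=n^{-1}\sum_i\mathbb 1(Y_i\ge t)\{\mathbb 1(Y_{M(i)}\ge t)-\mathbb 1(Y_{N(i)}\ge t)\}.$$
Let $I_n$ and $J_n$ be the numerator and denominator of $\xi_n$, divided by $n^2$. Then $I_n=n^{-1}\sum_kA(Y_k)$ and $S_n=\sqrt n\int A\,d\nu$.

Replacing one observation changes $A$ by $O(\mathfrak C/n)$, uniformly in $t$. Together with the bounds on $K_t$, this gives
$$\operatorname{Var}A(t)\le C\mathfrak C^2/n,\qquad\int|\mathrm EA|\,d\nu\le\delta_n+C\mathfrak C/\sqrt n.$$

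Let a superscript $(k)$ indicate that observation $k$ is replaced by an independent copy. Set $a_k=A^{(k)}(Y_k)-\int A^{(k)}d\nu$. Then $\mathrm Ea_k^2\to0$, and $a_k$ has mean zero given everything except observation $k$. For $j\ne k$, this implies
$$\mathrm Ea_ja_k=\mathrm E(a_j-a_j^{(k)})(a_k-a_k^{(j)})=O(\mathfrak C^2/n^2).$$
Hence $\sqrt nI_n-S_n=n^{-1/2}\sum_ka_k+o(1)=o_{\mathrm P}(1)$. In particular, $I_n=O_{\mathrm P}(\delta_n+\mathfrak C/\sqrt n)$.

Next, $J_n=n^{-2}\sum_{i,k}\mathbb 1(Y_i\ge Y_k>Y_{N(i)})$ has the same law under $P$ and $P_0$. The same replacement shows that its mean is $\gamma_n'=\gamma_n+o(1)$. Replacing observation $k$ changes $J_n$ by at most $(2+D_k^X+D_k^{X,(k)})/n$. So $\operatorname{Var}J_n\le C\,\mathrm E(D_1^X)^2/n$. Condition 3 now yields
$$\gamma_n'\sqrt n\,\xi_n=S_n+o_{\mathrm P}(1).\tag{A.2}$$

**Step III: conditional normality.** Write $S_n=n^{-1/2}\sum_i\zeta_i$, where $|\zeta_i|\le1$ and $\zeta_i$ involves only the indices in $T_i=\{i,M(i),N(i)\}$. Given $\mathcal F_n$, joining $i$ and $j$ when $T_i\cap T_j\neq\emptyset$ defines a dependency graph of degree $O(\mathfrak C)$.

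Let $m_P,s_P^2$ and $m_0,s_0^2$ be the conditional means and variances of $S_n$ under $P$ and $P_0$. The conditional covariance of $\zeta_i$ and $\zeta_j$ differs between the two laws by at most $C\sum_{l\in T_i\cup T_j}\varepsilon(W_l)$. Each index $l$ occurs in $O(\mathfrak C^2)$ dependent pairs. Consequently,
$$\mathrm E|s_P^2-s_0^2|\le C\mathfrak C^2\|\varepsilon\|\to0.$$
The same count and Efron–Stein give $\operatorname{Var}s_0^2\le C\mathfrak C^4/n$. So both conditional variances equal $\sigma_n^2+o_{\mathrm P}(1)$.

Consider centered summands $x_i$ with total variance $s^2$ and dependency neighborhoods of size at most $K$. Ross (2011, Theorem 3.6) bounds the Wasserstein distance of their standardized sum from $N(0,1)$ by
$$K^2s^{-3}\sum_i\mathrm E|x_i|^3+CK^{3/2}s^{-2}\Big(\sum_i\mathrm Ex_i^4\Big)^{1/2}.$$
Here this bound is $O_{\mathrm P}(\mathfrak C^2/\sqrt n)=o_{\mathrm P}(1)$, under either law.

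**Step IV: the mean shift.** Let $T=\sqrt n(m_P-m_0)$, and let $T_{-l}$ be the corresponding sum with observation $l$ deleted. Let $\bar\varepsilon_i$ be the sum of $\varepsilon$ over point $i$ and its two nearest neighbors in each graph. Then $|T-T_{-l}|\le C\sum_{i:l\in T_i}\bar\varepsilon_i$. By (7.3),
$$\max_l|T-T_{-l}|\le C\mathfrak C,\qquad\sum_l|T-T_{-l}|\le C\mathfrak C\sum_i\varepsilon(W_i).$$
Thus $\operatorname{Var}(m_P-m_0)\le C\mathfrak C^2\|\varepsilon\|\to0$.

The $X$-graph terms have equal expectations under $P$ and $P_0$. For the other terms, $F_Y(y\wedge y')=\int\mathbb 1(y\ge t)\mathbb 1(y'\ge t)\,d\nu(t)$ and exchangeability give
$$\mathrm E(m_P-m_0)=\sqrt n\int\mathrm E\{K_t(W_1)\Gamma_t(W_1)+K_t(W_1)K_t(W_{M(1)})\}\,d\nu(t).$$
The first term is $\sqrt n\,\mathrm E_P\psi_n$. The second is at most $\sqrt{n\mathfrak C}\,\|\varepsilon\|^2\to0$ in absolute value.

**Step V: the power.** Let $Z_n=(\gamma_n'\sqrt n\,\xi_n-m_0)/\sigma_n$. By Steps II–IV, its conditional law given $\mathcal F_n$ is within Kolmogorov distance $o_{\mathrm P}(1)$ of $N(\sqrt n\,\mathrm E_P\psi_n/\sigma_n,1)$. Given the data, its simulated versions are independent, with a common law within $o_{\mathrm P}(1)$ of $N(0,1)$. As $B\to\infty$, the CRT $p$-value is therefore $1-\Phi(Z_n)+o_{\mathrm P}(1)$. This proves (3.1).

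Since $\mathrm E_0\psi_n=0$ and $|\psi_n|\le1+\mathfrak C$,
$$|\mathrm E_P\psi_n|\le2(\mathrm E_0\psi_n^2)^{1/2}\,\mathrm{HL}(P,P_0)+(1+\mathfrak C)\,\mathrm{HL}^2(P,P_0).$$
So the shift in (3.1) is at most $\Delta\sqrt{e_n}+o(1)$ in absolute value.

For attainment, it suffices to consider subsequences with $\liminf e_n>0$. We have $\mathrm E_0(\psi_n\mid W)=\mathrm E_0(\psi_n\mid X,Y)=0$. For $0<\Delta'<\Delta$, the laws
$$dP=\{1\pm\Delta'(n\mathrm E_0\psi_n^2)^{-1/2}\psi_n\}\,dP_0$$
therefore have the required marginals, and they satisfy $4n\,\mathrm{HL}^2(P,P_0)\to\Delta'^2$. Their shifts are $\pm\Delta'\sqrt{e_n}$. Let $\Delta'\uparrow\Delta$. ∎

*Proof of Proposition 3.1.* Put $a_t(w)=|\Gamma_t(w)-2G_t(x)|$. Jensen's inequality and orthogonal projection give $\mathrm E_0\psi_n^2\le\int\|a_t\|^2d\nu$. By exchangeability, $\int\|a_t\|_1d\nu\le2\delta_n+\|h-1\|_1$. Since $0\le\Gamma_t\le1+h$, we have $a_t\le2+|h-1|$, and hence $a_t^2\le4a_t+(h-1)^2$. This proves (3.2).

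In the independent case, $\Gamma_t=G_t(1+h)$. So $\psi_n=(h-\bar h)\,g\{F_Y(y)\}$, where $g(x)=x-x^2/2-1/3$. The function $g$ is the first Hoeffding projection of the minimum of two uniform variables. Its variance is $1/45$, and the second-order part has variance $1/18-2/45=1/90$. By (A.1),
$$45\sigma_n^2=\mathrm E(D_1-D_1^X)^2+\frac1{2n}\mathrm E\sum_{i<j}(A_{ij}-A_{ij}^X)^2.\tag{A.3}$$
Now $n^{-1}\mathrm E\sum_{i<j}A_{ij}^2=1+\mathrm P\{M(M(1))=1\}$, and likewise for the $X$-graph. The cross term is $o(1)$ by condition 4. Conditioning the first term on $W_1$ gives (3.3). ∎

*Proof of Corollary 3.1.* **Step I.** Here $\gamma_n$ is a positive constant (Azadkia and Chatterjee, 2021, Theorem 2.1). The in-degrees are bounded, and nearest neighbor distances tend to zero in probability. Approximating each $G_t$ in $L^1$ by bounded continuous functions, and using dominated convergence in $t$, gives $\delta_n\to0$.

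For any $\epsilon>0$, the probability in condition 4 is at most
$$\mathrm P(|Z_{M(1)}-Z_1|>\epsilon)+2\,\mathrm P(|Z_{N(1)}-Z_1|\le\epsilon).$$
The first term tends to zero. The second is at most $2\,\mathrm E\sup_z\mathrm P(|Z-z|\le\epsilon\mid X)$, which vanishes as $\epsilon\to0$ by absolute continuity.

Let $v$ be a Lebesgue point of the density $f$ with $f(v)>0$. In $h(v)=\int\varphi_n\{m(w,|w-v|)\}f(w)\,dw$, substitute $w=v+n^{-1/d}y$. This gives
$$\liminf h(v)\ge\int f(v)\exp\{-f(v)\operatorname{vol}\mathcal B(0,|y|)\}\,dy=1.$$
Since $h$ is bounded and has mean one, $\|h-1\|\to0$. By (3.2), the test is locally powerless.

**Step II.** Let $\ell$ be the score. If $g(x,y)$ is bounded and has $Q(\cdot\mid x)$-mean zero, then $\mathrm E_\vartheta g=0$ for all $\vartheta$, and so $\mathrm E_0g\ell=0$. Thus $\mathrm E_0(\ell\mid X,Y)=\mathrm E_0(\ell\mid X)$. It follows that $\ell=\mathrm E_0(\ell\mid W)+\Pi\ell$, where
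$$\Pi g=g-\mathrm E_0(g\mid W)-\mathrm E_0(g\mid X,Y)+\mathrm E_0(g\mid X).$$
By conditional independence, $\Pi g$ has mean zero given $W$ and given $(X,Y)$.

Put $\ell_n=\ell\,\mathbb 1(|\ell|\le n^{1/4})$, $\ell_n'=\mathrm E_0(\ell_n\mid W)-\mathrm E_0\ell_n$ and $\vartheta=\Delta_0/\sqrt n$. Define
$$dP'=(1+\vartheta\,\Pi\ell_n)\,dP_0,\qquad dP''=(1+\vartheta\ell_n')\,dP'.$$
A Taylor expansion of the square root and the QMD property give $n\,\mathrm{HL}^2(P'',P_\vartheta)\to0$. The powers under $P''$ and $P_\vartheta$ therefore differ by $o(1)$.

Moreover, $P'\in\mathcal A_n(\Delta)$ for a fixed $\Delta$. By (3.1), its conditional power tends to $\alpha$ in $\mu^{\otimes n}$-probability. The law $P''$ has the same conditional power. Under $P''$, the density of $(W_1,\dots,W_n)$ with respect to $\mu^{\otimes n}$ has second moment $(1+\vartheta^2\|\ell_n'\|^2)^n=O(1)$. Cauchy–Schwarz completes the proof. ∎

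### A.2 Proofs for Section 5

We work in the setting of Theorem 5.1. All lemmas of Section 7 apply, and Assumption 3.1 holds. Write $\eta_k=n^{-2/k}$.

**Lemma A.1.** Suppose that $\liminf\tau>0$. There is a Lipschitz function $g_d:\mathbb R\to\mathbb R$ such that
$$g_d'=-\frac\eta2\{1+O(\sqrt\eta)\}\ \text{ a.e.},\qquad\big\|h-\exp g_d(|\cdot|^2-d)\big\|\le e^{-cd\eta}.\tag{A.4}$$
If also $q\lambda/d\to0$, then $g_d$ and the corresponding function $g_p$ for $h^X$ can be chosen so that, uniformly in $|\zeta|\le d\sqrt\eta$,
$$g_d(\zeta)-g_p(\zeta)=-\frac{u\lambda}{d\eta}\{\zeta+d\eta+o(|\zeta|+d\eta)\}.\tag{A.5}$$

*Proof.* **Step I: an exact formula.** For real $k\ge8$, let
$$\Psi_k(y)=\sum_{j\ge0}\frac{(y/4)^j}{j!\,(k/2)_j},\qquad\beta_k=2\Psi_k'/\Psi_k,$$
where $(\cdot)_j$ is the rising factorial. For integer $k$, $\Psi_k(|x|^2)$ is the average of $e^{\langle x,\theta\rangle}$ over the unit sphere of $\mathbb R^k$. Comparing coefficients gives
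$$\Psi_k'=\frac{\Psi_{k+2}}{2k},\qquad\frac1{\beta_k(y)}=k+y\beta_{k+2}(y).\tag{A.6}$$
So $0<\beta_k\le1/k$. Taking differences in the recursion and iterating shows that $|\partial_k\beta_k|\le2k^{-2}$ and $|\partial_y\beta_k|\le2k^{-3}$ for $y\le k^2/2$.

The logarithmic $k$-derivative of the $j$th term of $\Psi_k$ is $-j/k+O\{j(j-1)/k^2\}$. Therefore
$$\partial_k\log\Psi_k=-\frac{y\beta_k}{2k}+O(y^2/k^4).$$

In (7.4), in dimension $k$, write $s=|v|^2$, $t=\langle\theta,v\rangle/|v|$, $\varrho=r^2$, $a=|w|^2$ and $\beta=\beta_k(a\varrho)$. For the standard Gaussian density, $b=-\beta rw$, and
$$a=s+\varrho-2t\sqrt{s\varrho},\qquad\Lambda(k,a,\varrho)=\frac\varrho2-\log\Psi_k(a\varrho),$$
$$L=e^\Lambda/J,\qquad J=1+\beta(t\sqrt{s\varrho}-\varrho),$$
$$m=\frac{(\varrho/2)^{k/2}e^{-a/2}}{\Gamma(k/2+1)}\int_0^1e^{-\Lambda(k,a,\varrho z^{2/k})}\,dz.\tag{A.7}$$
Under $\omega$, the variable $t$ has density $\omega_k(t)\propto(1-t^2)^{(k-3)/2}$.

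These formulas make sense for real $k$. Take $k=d$ for (A.4) and $k\in[p,d]$ for (A.5). In both cases $k\sim d$, $\eta_k\sim\eta$ and $1/k=O(\eta^2)$. The estimates below are uniform over
$$s=k+\zeta,\qquad|\zeta|\le d\sqrt\eta,\qquad|t|\le1,\qquad|\log(nm)|\le d\eta.$$

**Step II: derivatives.** For $0<\varrho\le2k\eta_k$, we have $a=k\{1+O(\sqrt\eta)\}$ and
$$\partial_a\Lambda=-\frac{\varrho\beta}2,\qquad\partial_\varrho\Lambda=\frac{1-a\beta}2,\qquad\partial_k\Lambda=\frac{a\varrho\beta}{2k}+O(\eta^2).$$
The logarithm of the integral in (A.7) is thus $O(k\eta)$. Its partial derivatives in $a$, $\varrho$ and $k$ are $O(\eta)$, $O(1)$ and $O(\eta)$. For the last of these, note that the integrand divided by its value at $z=1$ lies between $z^{C\eta}$ and $z^{-C\eta}$. The weighted mean of $|\log z|$ is therefore bounded.

Stirling's formula gives $m^{2/k}=(\varrho/k)\{1+O(\sqrt\eta)\}$. For fixed $m$, differentiating (A.7) and the formula for $a$ gives
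$$\frac k\varrho\{1+O(\eta)\}\,\mathrm d\varrho=\{1+O(\eta)\}\,\mathrm da+\{\log(k/\varrho)+O(\eta)\}\,\mathrm dk,$$
$$\mathrm da=(1-t\sqrt{\varrho/s})\,\mathrm ds+(1-t\sqrt{s/\varrho})\,\mathrm d\varrho-2\sqrt{s\varrho}\,\mathrm dt.$$
After substitution, the coefficient of $\mathrm d\varrho$ is $(k/\varrho)\{1+O(\sqrt\eta)\}>0$. So (A.7) has a unique solution in $(0,2k\eta_k]$. It satisfies $\varrho=k\eta_k\{1+O(\sqrt\eta)\}$ and
$$\mathrm d\varrho=O(\eta)\,\mathrm ds+\eta\lambda\{1+o(1)\}\,\mathrm dk+O(k\eta^{3/2})\,\mathrm dt.$$

At this solution, (A.6) gives $k\beta=1-\eta_k+O(\eta^{3/2})$. The chain rule yields
$$\mathrm d\Lambda=-\frac{\varrho\beta}2(1-t\sqrt{\varrho/s})\,\mathrm ds+\Big\{\frac{a\varrho\beta}{2k}+O(\eta^2)\Big\}\mathrm dk+\varrho\beta\sqrt{s\varrho}\,\mathrm dt+\frac\Xi2\,\mathrm d\varrho,$$
where
$$\Xi=1-\beta(s+2\varrho-3t\sqrt{s\varrho})=-\zeta/k-\eta_k+O(\eta^{3/2}+\sqrt\eta\,|t|).$$
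Also $J=1+O(\sqrt\eta)$. By the bounds on $\beta_k$, the derivatives of $J$ in $s$, $k$ and $t$ are $O(\sqrt\eta/k)$, $O(\lambda\sqrt\eta/k)$ and $O(\sqrt\eta)$. Regarding $L$ as a function of $(k,s,t,m)$, we conclude that
$$\partial_s\log L=-\frac{\eta_k}2\{1+O(\sqrt\eta)\},\qquad\partial_t\log L=O(k\eta^{3/2}),\tag{A.8}$$
$$(\partial_s+\partial_k)\log L=-\frac{\eta\lambda}{2d}\{\zeta+d\eta+o(|\zeta|+d\eta)\}+O(\lambda\eta^{3/2}|t|).\tag{A.9}$$

**Step III: integration.** For $|\zeta|\le d\sqrt\eta$, define
$$e^{g_k(\zeta)}=\iint_{|\log(nm)|\le d\eta}L(k,k+\zeta,t,m)\,\omega_k(t)\varphi_n(m)\,dt\,dm.$$
Extend $g_k$ continuously with slope $-\eta_k/2$. The slope bound in (A.4) follows from (A.8).

On $\{|\zeta|\le d\sqrt\eta\}$, the difference $h-e^{g_d}$ lies between $0$ and $h$. Its integral is at most $\mathrm P\{|\log(n\,m(W,R))|>d\eta\}\le2e^{-d\eta}$. The complementary set has $\mu$-measure at most $e^{-cd\eta}$.

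Both $h$ and $e^{g_d}$ have $L^3$ norm at most $e^{Cd\eta^2}$. For $h$ this is Lemma 7.3. For $e^{g_d}$ it follows from the slope bound and $\int_{|\zeta|\le\sqrt d}e^{g_d}d\mu\le1$. Since $d\eta^2=o(d\eta)$, Hölder's inequality proves (A.4). The same argument applies with $k=p$.

For (A.5), fix $m$ and give $t$ the density proportional to $L\omega_k$. Integration by parts shows that
$$(k-3)\,\mathrm E\frac{t^2}{1-t^2}=1+\mathrm E(t\,\partial_t\log L).$$
By (A.8), $\mathrm E\{t^2/(1-t^2)\}=O(1/k+\eta^3)=O(\eta^2)$. Hence $\mathrm E|t|=O(\eta)$. Since $\partial_k\log\omega_k=\frac12\log(1-t^2)+O(1/k)$, also $\mathrm E\,\partial_k\log\omega_k=O(\eta^2)$. As $\lambda\to\infty$, (A.9) gives
$$\partial_kg_k(\zeta)=-\frac{\eta\lambda}{2d}\{\zeta+d\eta+o(|\zeta|+d\eta)\}.$$
Integrating over $k\in[p,d]$ proves (A.5). ∎

**Lemma A.2.** Let $1\le j\le d$ and $v=j\eta^2/2$, and let $\zeta+j$ have the $\chi_j^2$ law. Suppose that $A>0$ satisfies $|\log A+\eta\zeta/2|\le C\eta^{3/2}|\zeta|$. Then, uniformly in $j$ and $A$,
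$$\frac{\operatorname{Var}A}{\mathrm EA^2}\sim1-e^{-v},\qquad\frac{\mathrm EA^2}{(\mathrm EA)^2}=e^{v+O(v\sqrt\eta)+o(1)},\qquad\log\mathrm EA=O(v)+o(\sqrt v).$$

*Proof.* For small $x$, we have $\log\mathrm Ee^{-x\zeta}=jx^2\{1+O(|x|)\}$. If $v$ is bounded, the $L^2$ distance between $A$ and $e^{-\eta\zeta/2}$ is $O(\sqrt{\eta v})$, and the claims follow.

If $v\to\infty$, split according to the sign of $\zeta$. For $i=1,2$ and $x_\pm=i(\eta/2\pm C\eta^{3/2})$,
$$\mathrm Ee^{-x_-\zeta}-1\le\mathrm EA^i\le\mathrm Ee^{-x_+\zeta}+1.$$
So $\log\mathrm EA^i=i^2v/2+O(v\sqrt\eta)+o(1)$, and the claims follow again. ∎

*Proof of Theorem 5.1.* Lemma 7.4 gives $1+o(1)\le c_n\le C$. Suppose first that $\liminf\tau>0$. Let $\hat h$ be the approximation of $h$ in (A.4). Its error is $o(\eta)$, and hence $o(\sqrt{1-e^{-u}})$. Apply Lemma A.2 with $j=d$, and then with $j=q$ conditionally on $X$. This gives
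$$\|h\|^2=e^{\tau^2+O(\tau^2\sqrt\eta)+o(1)},\qquad\|h-\bar h\|^2\sim(1-e^{-u})\|h\|^2.\tag{A.10}$$

**Part (ii).** We claim that, if $\tau\to\infty$,
$$\|h-h^X\|^2\sim\{1-e^{-u}+e^{-u}(1-e^{-u\lambda})^2\}\|h\|^2.\tag{A.11}$$
By passing to subsequences, it suffices to treat two cases.

*Case 1: $q\lambda/d\ge c$.* Then $\eta_p=\eta e^{-q\lambda/p}\le(1-c')\eta$ for a constant $c'>0$. If $p\eta_p^2$ is bounded, so is $\|h^X\|$, by Lemma 7.3 or (7.3). If $p\eta_p^2\to\infty$, then (A.10) in dimension $p$ gives $\log\|h^X\|^2\sim p\eta_p^2/2$. Either way, $\|h^X\|=o(\|h\|)$. Since $u\lambda=\tau^2q\lambda/d\to\infty$, both sides of (A.11) are equivalent to $\|h\|^2$.

*Case 2: $q\lambda/d\to0$.* Put
$$\zeta=|X|^2-p,\qquad T=\frac\zeta{d\eta}+2,\qquad H_1=\mathrm E(\hat h\mid X),\qquad H_2=e^{g_p(\zeta)}.$$
On $\{|\zeta|\le d\sqrt\eta\}$, (A.5) and the last claim of Lemma A.2 give
$$\log(H_1/H_2)=u\lambda\{1-T+o(1+|T|)\}+o(\sqrt u).\tag{A.12}$$

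Each $H_i^2$ is proportional to $\exp\{-\eta\zeta+o(\eta|\zeta|)\}$. Consider the two probability laws proportional to $H_i^2\,d\mu$. The calculation in Lemma A.2 shows that, under either law and for fixed $|x|<1$,
$$\mathrm Ee^{xd\eta^2T}=\exp[d\eta^2\{x^2+o(1)\}].$$
So $T\to0$ in $L^4$ under both laws. Choose $\epsilon_n\to0$ such that $\{|T|\le\epsilon_n\}$ has probability tending to one under both.

Put $\varsigma=1-e^{-u\lambda}+\sqrt{1-e^{-u}}$. On $\{|T|\le\epsilon_n\}$, (A.12) gives
$$1-H_2/H_1=1-e^{-u\lambda}+o(\varsigma).$$
In particular, $\|H_2\|=O(\|H_1\|)$. On the rest of $\{|\zeta|\le d\sqrt\eta\}$,
$$|H_1-H_2|\le(H_1+H_2)\min\{1,|\log(H_1/H_2)|\}\le C\varsigma(1+|T|)(H_1+H_2).$$
This region contributes $o(\varsigma)\|H_1\|$ to $\|H_1-H_2\|$. By Hölder's inequality, the region $\{|\zeta|>d\sqrt\eta\}$ contributes at most $e^{-cd\eta}$. Hence
$$\|\bar h-h^X\|=(1-e^{-u\lambda})\|\bar h\|+o(\varsigma)\|h\|.$$
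Now $\|h-h^X\|^2=\|h-\bar h\|^2+\|\bar h-h^X\|^2$ and $\|\bar h\|^2=\|h\|^2-\|h-\bar h\|^2$. The factor in braces in (A.11) is of order $\varsigma^2$. So (A.11) follows from (A.10).

It remains to replace $c_n/\|h\|^2$ by $c_ne^{-\tau^2}$ in (3.3). If $\tau^2\le3\log d$, then $\tau^2\sqrt\eta\to0$, and the two are equivalent. Otherwise both are $o(1/d)$, which is negligible against $1-e^{-u}$. This proves (ii).

**Part (i).** Argue along subsequences on which $\tau$ has a limit in $[0,\infty]$.

If $\tau\to0$, the stated condition holds, and $e_n\to0$ by Theorem 4.1(i).

If the limit is finite and positive, the denominator of (3.3) is bounded away from $0$ and $\infty$. By (A.10), $e_n\to0$ exactly when $u\to0$, which is the stated condition in this case.

If $\tau\to\infty$, part (ii) shows that $u\to0$ is necessary. When $u\to0$, it shows that $1/e_n$ is of the order of
$$1+\min(1/u,\,u\lambda^2)+1/(ue^{\tau^2}).$$
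This diverges exactly under the stated condition.

**Part (iii).** Here $u\to\tau_0^2$. By (A.10) and Lemma 7.4,
$$\|h-\bar h\|^2\to e^{\tau_0^2}-1,\qquad\operatorname{Var}(D_1)\to e^{\tau_0^2}.$$
The in-degree $D_1$ is a symmetric function of the $d$ independent, identically distributed columns of the data matrix. Its Hoeffding decomposition in these columns gives
$$\operatorname{Var}\mathrm E(D_1\mid X_1,\dots,X_n)\le(p/d)\operatorname{Var}(D_1)\to0.$$
Thus $\operatorname{Cov}(D_1,D_1^X)\to0$, and $\mathrm E(D_1-D_1^X)^2\to e^{\tau_0^2}+\mathfrak o_p$.

Finally, we use an exchangeability argument that also appears in Chen (2026). Given a regular $(W,R)$, the standard deviation of $|V|^2$ is $O(R)$, by Lemma 7.1(ii). Since $R\to\infty$ in probability, (7.9) implies $\mathrm P(|V|>|W|)\to0$. The two points of a mutual nearest neighbor pair are exchangeable, so
$$\mathrm P\{M(M(1))=1\}\le2\,\mathrm P(|V|>|W|)\to0.$$
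By (A.3), $45\sigma_n^2\to e^{\tau_0^2}+\mathfrak o_p+1+\mathfrak q_p/2$, which proves (iii). ∎
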